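# High Dimensional Robust Sparse Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-sparse linear regression with Gaussian covariates of unknown covariance, when an adversary replaces an $\epsilon$-fraction of the covariates and responses. We give a polynomial time estimator with error $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$, which uses $O(k^4\log d/\epsilon^2)$ samples for well-conditioned designs. To our knowledge, the best earlier error with quartic dependence on $k$ was $O(\sigma\epsilon^{3/4})$, and every further gain in the exponent of $\epsilon$ required a higher power of $k$. Our estimator filters the covariates by their kurtosis and then solves one linear program. It needs neither $\sigma$ nor $k$, and it is exact when there is no noise. When the covariance has $r$-sparse rows, a second filter reaches the same error with $O((k^2+r^4)\log d/\epsilon^2)$ samples. This improves the $\widetilde O(\sigma\sqrt\epsilon)$ error of Liu, Shen, Li and Caramanis in their model. We also give a tradeoff between error, sample size and running time. For errors below $\sigma\sqrt\epsilon$, we match our bounds up to logarithmic factors by low-degree lower bounds.

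## 1 Introduction

A sparse linear model can be learned from far fewer samples than there are variables. This remains possible in polynomial time when a constant fraction of the samples is corrupted, but the known guarantees depend heavily on whether the covariance of the covariates is given. Outliers are usually detected by comparing empirical and true second moments. With $n\ll d$ samples, the true second moments cannot in general be learned first.

The authentic samples follow $y_i=x_i^\top\beta^*+\xi_i$, where $x_i\sim\mathcal N(0,\Sigma)$, the vector $\beta^*\in\mathbb R^d$ is $k$-sparse, and the noise has scale $\sigma$. An adversary inspects the samples and replaces an $\epsilon$-fraction of them. Error of order $\sigma\epsilon$ is then unavoidable [Gao20].

Liu, Shen, Li and Caramanis [LSLC18] obtained error $\widetilde O(\sigma\epsilon)$ for $\Sigma=I_d$. For unknown $\Sigma$ they obtained $\widetilde O(\sigma\sqrt\epsilon)$, assuming that $\Sigma$ has sparse rows. Later work removed this assumption and improved the exponent, but a polynomial gap in $\epsilon$ remained. Our goal is to close that gap and to find how many samples it costs not to know $\Sigma$.

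### 1.1 Related work

In this subsection and the next, the condition number of $\Sigma$ is a constant unless we say otherwise.

**Robust sparse regression.** The algorithm of [CCM13] tolerates $\epsilon$ up to roughly $1/\sqrt k$. For $\Sigma=I_d$, [BDLS17] handles constant $\epsilon$, with error growing with $\|\beta^*\|_2$. The robust hard thresholding method of [LSLC18] removes that dependence from the error. It uses $\widetilde O(k^2\log d/\epsilon^2)$ samples for $\Sigma=I_d$, and $\widetilde O(r^2k^2\log d/\epsilon)$ samples for unknown $\Sigma$ with $r$-sparse rows.

For known $\Sigma$, Sasai and Fujisawa [SF22] reach error $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$. For unknown $\Sigma$ they reach $O(\sigma\sqrt\epsilon)$, with quadratic dependence on $k$. Error $O(\sigma\epsilon)$ is known for identity covariance under the weaker Huber contamination [DKKPP24].

The closest work is by Liu and Novikov [LN24]. For unknown $\Sigma$ they obtain error $O(\sigma\epsilon^{3/4})$ from $k^4\,\mathrm{polylog}(d)+k\log d/\epsilon^{3/2}$ samples. For each constant $t$, they obtain error $O(\sigma\epsilon^{1-1/(2t)})$ from a number of samples proportional to $k^{2t}$. Their results also cover non-Gaussian designs, which ours do not.

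Filtering the covariates before minimizing a Lipschitz loss is an idea of [PJL20], and is used in [SF22, LN24]. We follow it. The fact that penalized absolute loss can be tuned without knowing $\sigma$ is from [BC11].

**Robust estimation with unknown covariance.** For Gaussian mean and covariance estimation, fourth moments already give error $\widetilde O(\epsilon)$ [DKKLMS16, KMZ22]. The sparse mean estimator of [DKKPP22] combines the certificate of [KMZ22] with entrywise concentration, and uses $\widetilde O(k^4/\epsilon^2)$ samples. It does not apply directly to regression gradients, which are not Gaussian, but we borrow both of its ingredients.

A filter that enforces hypercontractivity appears in [ZJS20], and our weight update is a variant of the one in [DHL19]. Sample size tradeoffs for dense problems are studied in [DHPT24, ABCS26], and fast sparse filters in [IP26].

**Computational lower bounds.** Hiding a moment-matched distribution in one direction is the method of [DKS17], adapted to regression in [DKS19]. There is evidence that about $k^2$ samples are needed even for $\Sigma=I_d$ [DKS17, BB20], and about $k^4$ for error $o(\sqrt\epsilon)$ with unknown $\Sigma$ [DKKPP22, LN24]. We use constructions of the same kind, and track the joint dependence on $\epsilon$, the error and the degree.

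### 1.2 Main contributions

- For **arbitrary unknown covariance**, we obtain in polynomial time an error of order
$$\sigma\left(\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{\frac{k\log d}{n}}+\epsilon^{3/4}\Big(\frac{k^4\log d}{n}\Big)^{1/8}\right)$$
(Theorem 3.1). The $\epsilon^{3/4}$ guarantee of [LN24] for Gaussian designs is one point on this curve. For ill-conditioned $\Sigma$, only the required sample size grows. The limiting prediction error and the tolerated fraction of outliers do not change.

- For **covariance with $r$-sparse rows**, we reach error $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$ with $O((k^2+\min\{r,k\}^4)\log d/\epsilon^2)$ samples (Theorems 3.1 and 4.1). For $r\le\sqrt k$, this is the sample size that [LSLC18] needs for identity covariance, up to logarithmic factors.

- With **running time $(nd^t)^{O(1)}$**, the factor $k^4$ above improves to $k^4/t^3$ (Corollary 3.1).

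- We prove **low-degree lower bounds** for each term that depends on $\epsilon$, including the factor $t^3$ and the factor $\sqrt{\log(1/\epsilon)}$ (Theorem 5.1). These are evidence of optimality. They are not lower bounds against all algorithms.

### 1.3 Setup, Notation and Outline

**Definition 1.1 ($\epsilon$-corrupted samples).** Authentic samples $(x_i^\circ,y_i^\circ)$, $i\in[n]$, are drawn i.i.d. After seeing them, an adversary chooses $\mathcal B\subset[n]$ with $|\mathcal B|\le\epsilon n$ and replaces those samples arbitrarily. We observe the result $(x_i,y_i)$, $i\in[n]$, and write $\mathcal G=[n]\setminus\mathcal B$.

**Model 1.1.** We have $y_i^\circ=\langle x_i^\circ,\beta^*\rangle+\xi_i$, where $x_i^\circ\sim\mathcal N(0,\Sigma)$ and $\Sigma_{aa}\le1$ for all $a$. The noise is independent of the covariates and satisfies
$$\Pr(|\xi_i|\le a)\ge \frac{a}{2\sigma}\qquad(0\le a\le\sigma).$$
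The case $\sigma=0$ means $\xi_i=0$. The support $J$ of $\beta^*$ has size at most $k$. Writing $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, we let $s\ge1$ be a number such that
$$\|v_J\|_1\le\sqrt s\,\|v\|_\Sigma\quad\text{whenever}\quad\|v_{J^c}\|_1\le3\|v_J\|_1.\tag{1}$$

The noise condition holds for $\mathcal N(0,\sigma^2)$, and also for Cauchy noise of scale $\sigma$. Condition (1) is the usual compatibility condition for the Lasso. If $\Sigma\succeq\mu I_d$, it holds with $s=k/\mu$, and $\|v\|_2\le\|v\|_\Sigma/\sqrt\mu$.

**Notation.** For a failure probability $\nu\in(0,1)$, put
$$\ell=\log(1/\epsilon),\qquad L=\log(8d/\nu),\qquad\eta=\sqrt{L/n}.$$
We assume throughout that $\eta\le1$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. A positive semidefinite $d^2\times d^2$ matrix $T$ defines a seminorm on $d\times d$ matrices by
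$$|M|_T^2=\sum_{a,b,a',b'}T_{ab,a'b'}M_{ab}M_{a'b'}.$$
It satisfies $|M|_T^2\le\|T\|_1\|M\|_\infty^2$ and $|M|_T^2\le\mathrm{Tr}(T)\|M\|_F^2$.

Polynomial time means polynomially many arithmetic operations and calls to linear or semidefinite programs of polynomial size. The semidefinite programs need only inverse polynomial accuracy. We do not track bit precision.

Section 2 reduces regression to finding weights. Sections 3 and 4 construct the weights, and Section 5 gives the lower bounds. All proofs are in the appendices.

## 2 Least absolute deviations with robust weights

The absolute loss is Lipschitz. A corrupted sample can therefore affect a difference of losses only by an amount controlled by its covariate, however large its response is. The following definition measures this effect.

For weights $w\in[0,1]^n$, let $u_i=1-w_i\mathbf 1\{i\in\mathcal G\}$. This is the part of authentic sample $i$ that is lost to the adversary or to down-weighting.

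**Definition 2.1 (Bounded leverage).** The weights $w$ have *$(\alpha,\rho)$-bounded leverage* if, for all $v\in\mathbb R^d$,
$$\mathrm{Lev}_w(v):=\frac1n\sum_{i\in\mathcal B}w_i|\langle x_i,v\rangle|+\frac1n\sum_{i=1}^nu_i|\langle x_i^\circ,v\rangle|\le\alpha\|v\|_\Sigma+\rho\|v\|_1.$$

> **Algorithm 1: Robust sparse regression with a filter**
>
> **Input:** samples $(x_i,y_i)_{i\le n}$, a filter, a penalty $\lambda$.
>
> 1. Run the filter on $x_1,\dots,x_n$ to get weights $w$.
> 2. Return $\widehat\beta\in\arg\min_\beta\ \frac1n\sum_iw_i|y_i-\langle x_i,\beta\rangle|+\lambda\|\beta\|_1$.

### 2.1 Parameter recovery guarantees

**Theorem 2.1 (Meta-theorem).** Consider $\epsilon$-corrupted samples from Model 1.1. Fix $\alpha\ge0$ and $\lambda\ge240\eta$ such that $\zeta:=\alpha+\frac32\lambda\sqrt s\le1/32$. With probability at least $1-\nu/8$, for every $w$ with $(\alpha,\lambda/4)$-bounded leverage, the output of Algorithm 1 satisfies
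$$\|\widehat\beta-\beta^*\|_\Sigma\le28\sigma\zeta,\qquad\|\widehat\beta-\beta^*\|_1\le96\sigma\zeta^2/\lambda.$$

The proof is in Appendix A. The statement is uniform over $w$, so both steps can use the same samples.

## 3 Near-optimal robust sparse regression with unknown covariance

### 3.1 Weights via kurtosis filtering

Let $z_i$ be $x_i$ with each coordinate clipped to $[-\tau,\tau]$, where $\tau=\eta^{-1/4}$. For a function $P$, write $\mathbb E_wP=\frac1n\sum_iw_iP(z_i)$. Put $S_w=\frac1n\sum_iw_iz_iz_i^\top$. Both of our filters use three operations.

- **Reduce$(\pi)$.** Given a nonzero vector $\pi\ge0$ supported on $\{i:w_i>0\}$, replace $w$ by $w-\kappa\pi$, where $\kappa=\min_{\pi_i>0}w_i/\pi_i$.
- **Preprocess.** Start from $w=\mathbf 1$. While some coordinate $a$ has $\frac1n\sum_iw_i|x_{ia}-z_{ia}|>16\eta$, call Reduce with $\pi_i=w_i|x_{ia}-z_{ia}|$.
- **Trim$(P)$.** Given a nonnegative polynomial $P$, maximize $\sum_i\widetilde w_iP(z_i)$ subject to $0\le\widetilde w\le w$ and $\sum_i\widetilde w_i\le\epsilon n$. This is done by sorting. Then call Reduce with $\pi_i=\widetilde w_iP(z_i)$.

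Each call to Reduce sets a new weight to zero, so there are at most $n$ calls. A filter halts if it meets $\pi=0$ or $w=0$. This does not happen on the event used in our analysis.

> **Algorithm 2: Kurtosis filter**
>
> **Input:** $x_1,\dots,x_n$, $\epsilon$, $\nu$. **Parameter:** an absolute constant $K$.
>
> 1. Preprocess.
> 2. With $P_T(x)=|xx^\top|_T^2$, maximize, to additive accuracy $\eta$,
> $$\Phi(T)=\mathbb E_wP_T-3(1+K\epsilon\ell^2)\,|S_w|_T^2$$
> over all $T\succeq0$ with $\|T\|_1\le1$ whose entries are invariant under permutations of the four indices.
> 3. If $\Phi(T)\le K\eta$, return $w$. Otherwise call Trim$(P_T)$ and go to step 2.

Step 2 is a semidefinite program, since $\Phi$ is linear in $T$. For $T=v^{\otimes4}$, it tests whether the kurtosis in direction $v$ exceeds the Gaussian value $3$. That value does not depend on $\Sigma$.

**Lemma 3.1.** Let the authentic covariates be $\mathcal N(0,\Sigma)$, where $\Sigma_{aa}\le1$ and $\Sigma$ may be singular. With probability at least $1-3\nu/8$, Algorithm 2 returns weights with $(\alpha,\rho)$-bounded leverage, where
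$$\alpha=C\epsilon\sqrt\ell,\qquad\rho=C(\eta+\epsilon^{3/4}\eta^{1/4}).$$

*Proof sketch.* Fix a direction of unit variance, ignore sampling error, and suppose that the outliers contribute $b$ to the fourth moment. By Cauchy–Schwarz, they contribute at most $\sqrt{\epsilon b}$ to the second moment. Once $b\gg\epsilon\ell^2$, the fourth moment grows by more than the variance can explain, and the test fires. At termination $b=O(\epsilon\ell^2)$. Hölder's inequality then bounds the leverage by $\epsilon^{3/4}b^{1/4}=O(\epsilon\sqrt\ell)$. An upper bound on the fourth moment that is tight only up to a constant would give $b=O(1)$, and hence $\epsilon^{3/4}$. The full proof is in Appendices B and C.

### 3.2 Near-optimal statistical guarantees

**Theorem 3.1.** Consider $\epsilon$-corrupted samples from Model 1.1, and suppose that
$$\delta_n:=\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{\frac{sL}{n}}+\epsilon^{3/4}\Big(\frac{s^4L}{n}\Big)^{1/8}\le c.$$
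Run Algorithm 1 with Algorithm 2 and $\lambda=K'(\eta+\epsilon^{3/4}\eta^{1/4})$, for a suitable absolute constant $K'$. It takes polynomial time, and with probability at least $1-\nu$,
$$\|\widehat\beta-\beta^*\|_\Sigma\le C\sigma\delta_n.$$
If $\sigma=0$, then $\widehat\beta=\beta^*$ with the same probability. The only inputs are the samples, $\epsilon$ and $\nu$.

Thus, for any target $\delta$ with $\epsilon\sqrt\ell\le\delta\le c$, error $O(\sigma\delta)$ is reached once
$$n\ge\Big(\frac{s}{\delta^2}+\frac{s^4\epsilon^6}{\delta^8}\Big)L.$$
In particular, $n\ge s^4L/\epsilon^2$ gives error $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$.

### 3.3 Trading running time for samples

Lemma 3.1 allows singular covariance. We can therefore run the filter on the projections of each covariate onto a net of $t$-sparse directions. This gives a tradeoff like the one known for sparse PCA [DKWB19].

**Corollary 3.1.** In Model 1.1, suppose that $\mu I_d\preceq\Sigma\preceq I_d$, and put $s=k/\mu$. For each integer $1\le t\le k$, an estimator with running time $(nd^t)^{O(1)}$ satisfies the guarantee of Theorem 3.1 with $\delta_n$ replaced by
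$$\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{\frac{sL}{n}}+\epsilon^{3/4}\Big(\frac{s^4L}{t^3n}\Big)^{1/8}.$$

The proof is in Appendix D.

## 4 Robust sparse regression with sparse covariance

We now turn to the covariance model of [LSLC18], rescaled so that the largest eigenvalue is at most one.

**Model 4.1.** In Model 1.1, $\mu I_d\preceq\Sigma\preceq I_d$, and each row of $\Sigma$ has at most $r$ nonzero entries, at unknown positions.

Here we can estimate $\Sigma$ in operator norm, and then filter by second moments. Estimating each entry separately would lose a factor $r$ in the operator norm. We avoid this loss by controlling every set of $r^2$ entries jointly, with a test modelled on the covariance functional method of [BDLS17].

For a symmetric matrix $M$, let $J_a$ index $r$ entries of largest magnitude in row $a$. Define $\mathsf H_r(M)$ by keeping entry $(a,b)$ when both $b\in J_a$ and $a\in J_b$, setting the other entries to zero, and clipping to $[-1,1]$. Also define
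$$F(M)_{ab,a'b'}=M_{aa'}M_{bb'}+M_{ab'}M_{ba'},$$
so that $F(\Sigma)$ is the covariance of $xx^\top$. Finally, put
$$g=\epsilon\ell^2+r^2\eta,\qquad\gamma=r\eta+\sqrt{\epsilon g}.$$

> **Algorithm 3: Filter for sparse covariance**
>
> **Input:** $x_1,\dots,x_n$, $\epsilon$, $\nu$, $r$. **Parameters:** absolute constants $K_1,K_2$.
>
> 1. Preprocess.
> 2. Compute $\bar S=nS_w/\sum_iw_i$ and $\widehat\Sigma=\mathsf H_r(\bar S)$.
> 3. With $Q_T(x)=|xx^\top-\widehat\Sigma|_T^2$, maximize $\Psi(T)=\mathbb E_wQ_T-\langle T,F(\widehat\Sigma)\rangle$ to additive accuracy $g$, subject to $T\succeq0$, $\mathrm{Tr}(T)\le1$ and $\|T\|_1\le r^2$. If $\Psi(T)>K_1g$, call Trim$(Q_T)$ and go to step 2.
> 4. Keep $\widehat\Sigma$ fixed. Maximize $\langle H,S_w-\widehat\Sigma\rangle$ to additive accuracy $1$, subject to $H\succeq0$ and $\gamma\,\mathrm{Tr}(H)+\eta\|H\|_1\le1$. If the value exceeds $K_2$, call Trim$(x^\top Hx)$ and repeat this step.
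> 5. Return $w$ and $\widehat\Sigma$.

**Theorem 4.1.** Consider $\epsilon$-corrupted samples from Model 4.1 with $r\le k$, and suppose that
$$\delta_n':=\frac1{\sqrt\mu}\left[\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{\frac{kL}{n}}+\epsilon^{1/2}\Big(\frac{k^2L}{n}\Big)^{1/4}+\epsilon^{3/4}\Big(\frac{r^4L}{n}\Big)^{1/8}\right]\le c.$$
Run Algorithm 1 with Algorithm 3 and $\lambda=K'(\eta+\sqrt{\epsilon\eta})$, for a suitable absolute constant $K'$. It takes polynomial time, and with probability at least $1-\nu$,
$$\|\widehat\beta-\beta^*\|_\Sigma\le C\sigma\delta_n',\qquad\|\widehat\Sigma-\Sigma\|_{\rm op}\le C\big(\epsilon\ell+r\eta+r\sqrt{\epsilon\eta}\big).$$

The proof is in Appendix E. For $r>k$, one uses Theorem 3.1 instead.

For constant $\mu$, the error is $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$ once $n\ge(k^2+r^4)L/\epsilon^2$. At the sample size $r^2k^2L/\epsilon$ of [LSLC18, Theorem 5.1], it is already $O(\sigma(\epsilon^{3/4}+\sqrt{\epsilon/(r^2k)}))$. Unlike that result, ours needs no sample splitting and no knowledge of $\sigma$ or of gradient norms.

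## 5 Low-degree lower bounds

Let $\mathbb Q$ be the law of $n$ uncorrupted samples with $\Sigma=I_d$, $\beta^*=0$ and standard normal noise. Let $\mathbb P$ be the law obtained by drawing a uniform $k$-subset $J\subset[d]$, setting $v=\mathbf 1_J/\sqrt k$, and drawing $n$ i.i.d. samples from a distribution $P_v$. Define
$$\mathrm{Adv}_D=\sup_f\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\mathrm{Var}_{\mathbb Q}f}}.$$
Here $f$ ranges over nonconstant polynomials of total degree at most $D$ in the covariates, whose coefficients are arbitrary square-integrable functions of the responses.

**Theorem 5.1.** Let $d\ge k^2$ and $D\ge1$. In each case below there is a family $(P_v)$ with $\mathrm{Adv}_D\le1/10$. Each $P_v$ is within total variation distance $\epsilon/2$ of an instance of Model 1.1 with Gaussian noise, $\sigma\le1$, $\frac12I_d\preceq\Sigma\preceq I_d$ and $\|\beta^*\|_2\ge\delta$.

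**(a)** $n\ge D/\epsilon^2$ and $\delta=c\min\{\sqrt\epsilon,\ \epsilon^{3/4}(k^4/(D^3n))^{1/8}\}$. Here $\Sigma$ has $k$-sparse rows.

**(b)** $n\ge D/\epsilon^2$ and $\delta=c\min\{1,\ \epsilon^{1/2}(k^2/(Dn))^{1/4}\}$. Here $\Sigma=I_d$.

**(c)** $m\ge2$ is an integer, $\epsilon\le\epsilon_m$, $D\le n\le D(k/(60D))^m$ and $\delta=c_m\epsilon\sqrt{\log(1/\epsilon)}$. Here $\Sigma=I_d$, and $c_m,\epsilon_m>0$ depend only on $m$.

The proof is in Appendix F. By coupling and a Chernoff bound, the adversary of Definition 1.1 can produce samples from $P_v$, except with probability $e^{-\epsilon n/6}$. An estimator with $\ell_2$ error below $\delta/2$ would then distinguish $\mathbb P$ from $\mathbb Q$.

Under the usual heuristic that degree $D$ corresponds to time $d^{O(D)}$, the three cases compare with our upper bounds as follows.

- Case (a) matches the last term of Theorem 3.1 and of Corollary 3.1, up to logarithmic factors, when that term is below $\sqrt\epsilon$. With $r$ in place of $k$, it matches the last term of Theorem 4.1.
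- Case (b) matches the third term of Theorem 4.1. It is a low-degree counterpart of the tradeoff in [BB20].
- Case (c) indicates that no fixed polynomial number of samples in $k$ gives error $o(\epsilon\sqrt{\log(1/\epsilon)})$. It is the regression counterpart of a bound in [DKS17].

When $n<D/\epsilon^2$, the values of $\delta$ in (a) and (b) are below the uncorrupted rate $\sqrt{k/n}$. For errors of order $\sigma\sqrt\epsilon$ and above, the second moment methods of [SF22, LN24] can use fewer samples than Theorem 3.1.

---

**Notation for the appendices.** For a random variable $Y$, let $\|Y\|_{[q]}=(\mathbb E|Y|^q)^{1/q}$. The variables $\varepsilon_i$ are independent uniform signs, and $G$ is an independent standard normal variable.

## A Proofs for the meta-theorem

We use the contraction inequality [LT91, Theorem 4.12] in the following form. If the maps $\psi_i$ are $1$-Lipschitz and vanish at zero, $A\subset\mathbb R^n$ is bounded, and $q\ge1$, then
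$$\Big\|\sup_{a\in A}\Big|\sum_i\varepsilon_i\psi_i(a_i)\Big|\Big\|_{[q]}\le2\,\Big\|\sup_{a\in A}\Big|\sum_i\varepsilon_ia_i\Big|\Big\|_{[q]}.$$

**Lemma A.1.** Let $(X_i,\xi_i)$ be i.i.d., with $X_i\in\mathbb R^N$. Let $\psi(\cdot,\xi)$ be $1$-Lipschitz and vanish at zero. Suppose that every coordinate of $\frac1n\sum_i\varepsilon_iX_i$ has $\|\cdot\|_{[L]}$ norm at most $\kappa$. For a fixed $R$, with probability at least $1-\nu/8$,
$$\sup_{\|v\|_1\le R}\Big|\frac1n\sum_i\psi(\langle v,X_i\rangle,\xi_i)-\mathbb E\psi(\langle v,X_1\rangle,\xi_1)\Big|\le4eN^{1/L}R\kappa.$$

*Proof.* Symmetrization and contraction bound the $\|\cdot\|_{[L]}$ norm of the supremum by
$$4R\,\Big\|\max_a\Big|\frac1n\sum_i\varepsilon_iX_{ia}\Big|\Big\|_{[L]}\le4RN^{1/L}\kappa.$$
By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $e^{-L}\le\nu/8$. ∎

**Proof of Theorem 2.1.** Suppose first that $\sigma>0$. Define
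$$\Delta^\circ(v)=\frac1n\sum_i\big(|\xi_i-\langle x_i^\circ,v\rangle|-|\xi_i|\big),\qquad f(v)=\mathbb E\Delta^\circ(v).$$
Let $\Delta_w(v)$ be the weighted absolute loss on the observed samples at $\beta^*+v$, minus its value at $\beta^*$. Comparing term by term gives
$$|\Delta_w(v)-\Delta^\circ(v)|\le\mathrm{Lev}_w(v).\tag{2}$$

*Curvature.* Write $a=\|v\|_\Sigma$. The variable $\langle x^\circ,v\rangle$ has the law of $aG$ and is independent of $\xi$. Since $\frac12(|\xi-b|+|\xi+b|)=\max\{|\xi|,|b|\}$,
$$f(v)=\mathbb E(a|G|-|\xi|)_+\ge\Pr(|G|\ge1)\int_0^a\Pr(|\xi|\le b)\,db\ge\frac1{16}\min\Big\{\frac{a^2}{\sigma},\,a\Big\}.\tag{3}$$
It follows that
$$\zeta a\le\tfrac12f(v)+8\sigma\zeta^2.\tag{4}$$
For $a\ge\sigma$ this uses $\zeta\le1/32$, and for $a\le\sigma$ it is the AM–GM inequality.

*Deviation.* Put $R=128\sigma\zeta^2/\lambda$. Apply Lemma A.1 with $X_i=x_i^\circ$, $\kappa=\eta$ and $d^{1/L}\le e$. With probability at least $1-\nu/8$,
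$$\sup_{\|v\|_1\le R}|\Delta^\circ(v)-f(v)|\le30R\eta\le\lambda R/8=16\sigma\zeta^2.\tag{5}$$

*Localization.* Let $\widehat v=\widehat\beta-\beta^*$, which we may assume is nonzero. Put $v=\min\{1,R/\|\widehat v\|_1\}\,\widehat v$. By convexity, the objective at $\beta^*+v$ is at most its value at $\beta^*$. Hence $\Delta_w(v)\le\lambda(\|v_J\|_1-\|v_{J^c}\|_1)$. Combining this with (2) and (5),
$$f(v)+\frac\lambda4\|v\|_1\le\alpha a+\frac\lambda2\big(3\|v_J\|_1-\|v_{J^c}\|_1\big)+16\sigma\zeta^2\le\zeta a+16\sigma\zeta^2.$$
In the last step, either the bracket is negative or (1) applies. By (4),
$$\tfrac12f(v)+\tfrac\lambda4\|v\|_1\le24\sigma\zeta^2.$$

Thus $\|v\|_1\le96\sigma\zeta^2/\lambda<R$, which forces $v=\widehat v$. Also, (3) gives $\min\{a^2/\sigma,a\}\le768\sigma\zeta^2<\sigma$. Therefore $a<\sigma$ and $a\le28\sigma\zeta$.

If $\sigma=0$, the noise condition holds with every positive scale. Letting that scale decrease to zero gives the claim, by continuity of probability along decreasing events. ∎

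## B Outlier removal guarantees

Let $z_i^\circ$ be the clipped version of $x_i^\circ$. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. We write $\mathbb EP$ for its mean under the *unclipped* law $\mathcal N(0,\Sigma)$. For $j\in\{1,2\}$ and a nonnegative polynomial $P$ of degree at most $2j$, define
$$h_j(P)=\epsilon\ell^j\,\mathbb EP+\eta|P|_1.$$

### B.1 Concentration bounds for the authentic covariates

**Lemma B.1.** There is an absolute constant $C_0$ such that the following hold with probability at least $1-3\nu/8$.

1. For every polynomial $P$ of degree at most $4$, $\ \big|\frac1n\sum_iP(z_i^\circ)-\mathbb EP\big|\le C_0\eta|P|_1$.
2. For $j\in\{1,2\}$, every nonnegative $P$ of degree at most $2j$, and every $u\in[0,1]^n$ with $\sum_iu_i\le2\epsilon n$, $\ \frac1n\sum_iu_iP(z_i^\circ)\le C_0h_j(P)$.
3. For every coordinate $a$, $\ \frac1n\sum_i|x_{ia}^\circ-z_{ia}^\circ|\le8\eta$.

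*Proof.* Let $X_i$ list all monomials of degree at most $4$ in $z_i^\circ$. There are $N\le(d+1)^4\le e^{4L}$ of them. Each is bounded by $\tau^4=1/\eta$ and has second moment at most $\mathbb EG^8=105$. By Bernstein's inequality in moment form, Lemma A.1 applies with
$$\kappa=C\Big(\sqrt{\frac Ln}+\frac{L}{n\eta}\Big)=2C\eta.$$

Clipping keeps the sign of a monomial and does not increase its magnitude. It changes the monomial with probability at most $4\cdot105\,\tau^{-8}=420\eta^2$. By Cauchy–Schwarz,
$$\mathbb E|P(z^\circ)-P(x^\circ)|\le210\,\eta|P|_1.\tag{6}$$
Part 1 follows from (6) and Lemma A.1 with $\psi(a)=a$ and $R=1$.

For part 2, we use Gaussian hypercontractivity [Jan97, Chapter 5]: a polynomial $P$ of degree at most $2j$ in a Gaussian vector satisfies $\|P\|_{[q]}\le(q-1)^j\|P\|_{[2]}$ for $q\ge2$. Together with $\|P\|_{[2]}^3\le\|P\|_{[1]}\|P\|_{[4]}^2$, this gives $\|P\|_{[2]}\le81\,\mathbb EP$ for nonnegative $P$.

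By homogeneity, assume $h_j(P)=1$. Then $|P|_1\le1/\eta$ and $\|P\|_{[\ell]}\le81\ell^j\,\mathbb EP\le81/\epsilon$. With $\theta=81e/\epsilon$,
$$\mathbb E(P-\theta)_+\le\theta\,\mathbb E(P/\theta)^\ell\le\theta e^{-\ell}=81e.$$
The threshold $\theta$ is the same for all such $P$. Lemma A.1 with $\psi(a)=(a-\theta)_+$ and $R=1/\eta$, together with (6), gives $\frac1n\sum_i(P(z_i^\circ)-\theta)_+\le C$ for all of them at once. Hence
$$\frac1n\sum_iu_iP(z_i^\circ)\le2\epsilon\theta+C\le C_0.$$

For part 3, the average equals $\frac1n\sum_i(|x_{ia}^\circ|-\tau)_+$. Its mean is at most $\mathbb E|G|^5/\tau^4\le6.4\eta$. It is an $n^{-1/2}$-Lipschitz function of $n$ independent standard normal variables. So it exceeds its mean by $\sqrt2\,\eta$ with probability at most $e^{-L}=\nu/(8d)$. A union bound over $a$ finishes the proof. ∎

### B.2 Properties of the weight updates

From now on we work on the event of Lemma B.1. Call $w$ *valid* if
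$$\sum_{i\in\mathcal G}(1-w_i)\le\sum_{i\in\mathcal B}(1-w_i).$$
Valid weights have $\sum_iu_i\le2\epsilon n$ and $\sum_iw_i\ge(1-2\epsilon)n$. Reduce$(\pi)$ preserves validity whenever $\sum_{\mathcal G}\pi_i\le\sum_{\mathcal B}\pi_i$.

In Preprocess, $\sum_i\pi_i>16\eta n$, while $\sum_{\mathcal G}\pi_i\le8\eta n$ by Lemma B.1(3). So Preprocess returns valid weights. Weights never increase afterwards, so from then on
$$\max_a\frac1n\sum_iw_i|x_{ia}-z_{ia}|\le16\eta.\tag{7}$$

Write $\mathrm{bad}(P)=\frac1n\sum_{i\in\mathcal B}w_iP(z_i)$ for the contribution of the outliers.

**Lemma B.2.** Let $w$ be valid and satisfy (7). Let $j\in\{1,2\}$, and let $P\ge0$ have degree at most $2j$.

1. $|\mathbb E_wP-\mathbb EP-\mathrm{bad}(P)|\le2C_0h_j(P)$.
2. If $\mathrm{bad}(P)>2C_0h_j(P)$, then Trim$(P)$ preserves validity.
3. If $P(x)=\langle x,v\rangle^{2j}$, then
$$\mathrm{Lev}_w(v)\le C\epsilon^{1-1/(2j)}\big(\mathrm{bad}(P)+h_j(P)\big)^{1/(2j)}+24\eta\|v\|_1.$$

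*Proof.* For any function $P$,
$$\mathbb E_wP=\frac1n\sum_iP(z_i^\circ)-\frac1n\sum_iu_iP(z_i^\circ)+\frac1n\sum_{i\in\mathcal B}w_iP(z_i).\tag{8}$$
Part 1 follows from Lemma B.1(1) and (2).

For part 2, the restriction of $w$ to $\mathcal B$ is feasible in Trim. Hence $\sum_i\pi_i\ge n\,\mathrm{bad}(P)>2nC_0h_j(P)$. Lemma B.1(2), applied to the restriction of $\widetilde w$ to $\mathcal G$, gives $\sum_{\mathcal G}\pi_i\le nC_0h_j(P)$. So $\sum_{\mathcal B}\pi_i>\sum_{\mathcal G}\pi_i$.

For part 3, replace $x_i,x_i^\circ$ by $z_i,z_i^\circ$ in $\mathrm{Lev}_w(v)$. By (7) and Lemma B.1(3), this costs at most $24\eta\|v\|_1$. The two remaining sums have total weights at most $\epsilon$ and $2\epsilon$. Apply Hölder's inequality to each, and Lemma B.1(2) to the second. ∎

## C Proofs for the kurtosis filter

**Proof of Lemma 3.1.** Let $w$ be valid, and let $T$ be feasible in step 2. Put
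$$m=|\Sigma|_T,\qquad b=\mathrm{bad}(P_T),\qquad h=3\epsilon\ell^2m^2+\eta.$$
We have $m\le\|\Sigma\|_\infty\le1$ and $|P_T|_1\le1$. Isserlis' formula and the symmetry of $T$ give $\mathbb EP_T=3m^2$. Hence $h_2(P_T)\le h$, and Lemma B.2(1) gives
$$|\mathbb E_wP_T-3m^2-b|\le2C_0h.\tag{9}$$

*The second moment.* Apply (8) to the matrix function $xx^\top$, and take the seminorm $|\cdot|_T$. By Lemma B.1(1), the first sum differs from $\Sigma$ by at most $C_0\eta$ in every entry. For the other two sums, use the triangle inequality, the identity $|zz^\top|_T=P_T(z)^{1/2}$, and Cauchy–Schwarz. With Lemma B.1(2), this gives
$$\omega:=|S_w-\Sigma|_T\le C_0\eta+\sqrt{2C_0\epsilon h}+\sqrt{\epsilon b}.$$
Now $\epsilon m^2$, $m\eta$ and $\eta^2$ are all at most $h$, and $2\sqrt{hb}\le b/20+20h$. For $\epsilon\le1/60$ we obtain
$$\big||S_w|_T^2-m^2\big|\le2m\omega+\omega^2\le Ch+2\sqrt{hb}+3\epsilon b\le\frac b{10}+Ch.\tag{10}$$

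*The test statistic.* By the definition of $h$,
$$\Phi(T)-K\eta=(\mathbb E_wP_T-3m^2)-Kh-3(1+K\epsilon\ell^2)\big(|S_w|_T^2-m^2\big).$$
Suppose that $K\epsilon\ell^2\le2/3$. Then (9) and (10) give an absolute constant $C_1$, independent of $K$, such that
$$\frac b2-(K+C_1)h\ \le\ \Phi(T)-K\eta\ \le\ \frac{3b}2-(K-C_1)h.\tag{11}$$
Set $K=C_1+3C_0$. Then choose $\epsilon_0$ small enough that $K\epsilon\ell^2\le2/3$.

*Filtering.* If $\Phi(T)>K\eta$, the upper bound in (11) gives $b>2C_0h$. By Lemma B.2(2), the next weights are valid. By induction, the weights are valid throughout.

*Termination.* When the algorithm stops, $\Phi(T)\le(K+1)\eta$ for every feasible $T$. The lower bound in (11) then gives $b\le Ch$ for every feasible $T$. Take $T=v^{\otimes4}/\|v\|_1^4$, for which $m=\|v\|_\Sigma^2/\|v\|_1^2$. For $P(x)=\langle x,v\rangle^4$, we get
$$\mathrm{bad}(P)+h_2(P)\le C\big(\epsilon\ell^2\|v\|_\Sigma^4+\eta\|v\|_1^4\big).$$
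Lemma B.2(3) now yields
$$\mathrm{Lev}_w(v)\le C\epsilon\sqrt\ell\,\|v\|_\Sigma+C(\eta+\epsilon^{3/4}\eta^{1/4})\|v\|_1.\qquad∎$$

**Proof of Theorem 3.1.** Take $\alpha,\rho$ from Lemma 3.1, and choose $K'$ so that $\lambda\ge\max\{4\rho,240\eta\}$. Then $\zeta=\alpha+\frac32\lambda\sqrt s\le C\delta_n$, which is at most $1/32$ for small $c$. Theorem 2.1 and a union bound give the error bound. Its $\ell_1$ bound gives exact recovery when $\sigma=0$. The algorithm solves at most $n+1$ semidefinite programs and one linear program. ∎

## D Proof of Corollary 3.1

Let $A$ be the matrix whose rows are the vectors $q/(2\sqrt t)$ with $q\in\mathbb Z^d$, $\|q\|_0\le t$ and $\|q\|_2\le2\sqrt t$. Such $q$ have $\|q\|_1\le2t$, so $A$ has at most $(2d+1)^{2t}$ rows.

We first show that every $v\in\mathbb R^d$ can be written as
$$v=A^\top v',\qquad\|v'\|_1\le2\big(\|v\|_2+\|v\|_1/\sqrt t\big).\tag{12}$$
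Given a $t$-sparse unit vector, round its entries toward zero to multiples of $1/(2\sqrt t)$. This gives a row of $A$, and the remainder is $t$-sparse with norm at most $1/2$. Iterating on the remainder writes the vector as a combination of rows with coefficients of total size at most $2$.

For general $v$, sort the coordinates by magnitude and split them into blocks of size $t$. The $\ell_2$ norm of each block after the first is at most $t^{-1/2}$ times the $\ell_1$ norm of the previous block. Summing over blocks proves (12).

Run Algorithm 2 on $Ax_1,\dots,Ax_n$. The authentic vectors are Gaussian with covariance $A\Sigma A^\top$, whose diagonal entries are at most $1$. In the new dimension, $L$ is replaced by a number at most $3tL$. So $\eta$ is replaced by a number at most $\sqrt{3t}\,\eta$. This is at most $1$, because $t\le s$ and $\sqrt s\,\eta\le c$.

Put $\lambda_t=\eta+\epsilon^{3/4}\eta^{1/4}t^{-3/8}$. We have $\langle Ax,v'\rangle=\langle x,v\rangle$ and $\|v'\|_{A\Sigma A^\top}=\|v\|_\Sigma$. So Lemma 3.1 and (12) give
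$$\mathrm{Lev}_w(v)\le C\epsilon\sqrt\ell\,\|v\|_\Sigma+C\sqrt t\,\lambda_t\|v'\|_1\le C\big(\epsilon\sqrt\ell+\lambda_t\sqrt{t/\mu}\big)\|v\|_\Sigma+C\lambda_t\|v\|_1.$$
Use these weights on the original samples, with $\lambda$ a large constant multiple of $\lambda_t$. Since $t/\mu\le s$, Theorem 2.1 applies with $\zeta\le C(\epsilon\sqrt\ell+\lambda_t\sqrt s)$. This is the stated bound. ∎

## E Proofs for sparse covariance

Let $\|M\|_{(r)}$ be the $\ell_2$ norm of the $r^2$ entries of $M$ of largest magnitude. It is a norm, it is monotone in the magnitudes of the entries, and it is invariant under permuting them.

**Lemma E.1.** Let $\bar S$ be symmetric. Put $\omega=\|\bar S-\Sigma\|_{(r)}$ and $U=\mathsf H_r(\bar S)-\Sigma$. Then $\|U\|_{(r)}\le3\omega$ and $\|U\|_{\rm op}\le9\omega$. Moreover, $|U|_T\le6\omega$ for every $T$ feasible in step 3 of Algorithm 3.

*Proof.* Let $N=\bar S-\Sigma$, and let $\Omega_a$ be the support of row $a$ of $\Sigma$. Since $|\Omega_a|\le|J_a|$, there is an injection $\phi_a:\Omega_a\setminus J_a\to J_a\setminus\Omega_a$. For $b\in\Omega_a\setminus J_a$,
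$$|\bar S_{ab}|\le|\bar S_{a\phi_a(b)}|=|N_{a\phi_a(b)}|=:N'_{ab}.$$
Set all other entries of $N'$ to zero. Then $\|N'\|_{(r)}\le\omega$.

A kept entry has $|U_{ab}|\le|N_{ab}|$, since clipping moves it toward $\Sigma_{ab}\in[-1,1]$. A discarded entry with $\Sigma_{ab}\ne0$ has $b\notin J_a$ or $a\notin J_b$, and $|U_{ab}|\le|N_{ab}|+|\bar S_{ab}|$. In all cases $|U_{ab}|\le|N_{ab}|+N'_{ab}+N'_{ba}$. Hence $\|U\|_{(r)}\le3\omega$.

Write $U=U_1+U_2$, where $U_1$ holds the $r^2$ largest entries. Then $\|U_1\|_F\le3\omega$ and $\|U_2\|_\infty\le3\omega/r$. Each row and column of $U_2$ has at most $2r$ nonzero entries, so $\|U_2\|_{\rm op}\le6\omega$. Finally, $|U|_T\le\|U_1\|_F+r\|U_2\|_\infty\le6\omega$. ∎

**Proof of Theorem 4.1.** Consider step 3 with valid weights, and define $\omega$ and $U$ as in Lemma E.1. Let $B^*$ be the maximum of $\mathrm{bad}(Q_T)$ over feasible $T$.

*The test statistic.* We have $|Q_T|_1\le4r^2$ and $\mathbb EQ_T=\langle T,F(\Sigma)\rangle+|U|_T^2$. The matrix $F(M)$ equals $M\otimes M$ times the sum of the identity and a permutation matrix. Therefore
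$$\|F(\Sigma)\|_{\rm op}\le2,\qquad\|F(\widehat\Sigma)-F(\Sigma)\|_{\rm op}\le2\|U\|_{\rm op}\big(2+\|U\|_{\rm op}\big).$$
By Lemma E.1, it follows that $h_2(Q_T)\le4g+36\omega^2$ and $|\mathbb EQ_T-\langle T,F(\widehat\Sigma)\rangle|\le C(\omega+\omega^2)$. Lemma B.2(1) then gives, for all feasible $T$,
$$|\Psi(T)-\mathrm{bad}(Q_T)|+2C_0h_2(Q_T)\le C(g+\omega+\omega^2).\tag{13}$$

*Bounding $\omega$ by $B^*$.* Choose $M$ with at most $r^2$ nonzero entries, $\|M\|_F=1$ and $\langle M,\bar S-\Sigma\rangle=\omega$. Then $\|M\|_1\le r$, so $T_M=\mathrm{vec}(M)\mathrm{vec}(M)^\top$ is feasible.

Let $q(x)=\langle M,xx^\top-\Sigma\rangle$. It satisfies
$$\mathbb Eq=0,\qquad|q|_1\le2r,\qquad h_2(q^2)\le4g,\qquad|q|\le Q_{T_M}^{1/2}+3\omega.$$
The last bound uses $|\langle M,U\rangle|\le\|U\|_{(r)}$. Now (8), Lemma B.1 and Cauchy–Schwarz give
$$(1-2\epsilon)\omega\le\mathbb E_wq\le2C_0r\eta+\sqrt{8C_0\epsilon g}+\sqrt{\epsilon B^*}+3\epsilon\omega.$$
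Hence
$$\omega\le C\big(\gamma+\sqrt{\epsilon B^*}\big).\tag{14}$$

Note that $\epsilon\le g$, $\gamma\le2g$ and $\gamma^2\le4g$. Substitute (14) into (13), and apply AM–GM to $\sqrt{\epsilon B^*}$. For small $\epsilon_0$, there is an absolute constant $C_2$ such that, for all feasible $T$,
$$|\Psi(T)-\mathrm{bad}(Q_T)|+2C_0h_2(Q_T)\le\tfrac18B^*+C_2g.\tag{15}$$

*Step 3.* Set $K_1=7C_2+2$. Let $T$ be the approximate maximizer found by the algorithm. Applying (15) at a maximizer of $\mathrm{bad}(Q_T)$ gives
$$\Psi(T)\ge\tfrac78B^*-(C_2+1)g.\tag{16}$$

Suppose that $\Psi(T)>K_1g$. Then (15) gives $\frac98B^*>(6C_2+2)g$, so $\frac58B^*>(3C_2+1)g$. By (15) and (16),
$$\mathrm{bad}(Q_T)\ge\tfrac34B^*-(2C_2+1)g>\tfrac18B^*+C_2g\ge2C_0h_2(Q_T).$$
So Trim preserves validity.

Suppose instead that $\Psi(T)\le K_1g$. Then (16) gives $B^*\le Cg$. By (14) and Lemma E.1,
$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le C\gamma\le C\big(\epsilon\ell+r\eta+r\sqrt{\epsilon\eta}\big).\tag{17}$$

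*Step 4.* Let $H$ be feasible and $P(x)=x^\top Hx$. Since $\gamma\ge\epsilon\ell$ and $\Sigma\preceq I_d$, we have $h_1(P)\le1$. For valid weights, Lemma B.2(1) and (17) give
$$\big|\langle H,S_w-\widehat\Sigma\rangle-\mathrm{bad}(P)\big|\le2C_0+C\gamma\,\mathrm{Tr}(H)\le C_3.$$
With $K_2=C_3+2C_0$, every call to Trim therefore preserves validity.

At termination, $\mathrm{bad}(x^\top Hx)\le C$ for all feasible $H$. Take $H=vv^\top/(\gamma\|v\|_2^2+\eta\|v\|_1^2)$ and apply Lemma B.2(3) with $j=1$:
$$\mathrm{Lev}_w(v)\le C\sqrt{\epsilon\gamma/\mu}\,\|v\|_\Sigma+C(\eta+\sqrt{\epsilon\eta})\|v\|_1.$$
Since $r\le k$,
$$\sqrt{\epsilon\gamma}\le\epsilon\sqrt\ell+\sqrt{k\epsilon\eta}+\epsilon^{3/4}r^{1/2}\eta^{1/4}.$$
So Theorem 2.1 applies with $s=k/\mu$ and $\zeta\le C\delta_n'$. The algorithm solves at most $n+2$ semidefinite programs and one linear program. ∎

## F Proofs for the lower bounds

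### F.1 A bound on the advantage

In all three constructions, $y\sim\mathcal N(0,1)$ and $x=Xv+x^\perp$. Here $x^\perp$ is an independent standard Gaussian vector in $v^\perp$, and the law of $(X,y)$ does not depend on $v$.

Let $H_j$ be the orthonormal Hermite polynomials. Put $a_j(y)=\mathbb E[H_j(X)\mid y]$ and $A_j=\|a_j(y)\|_{[2]}$. The next calculation follows the standard approach; see [MW21].

**Lemma F.1.** Let $d\ge k^2$ and $m\ge2$. Suppose that $A_j=0$ for $1\le j<m$, and that $A_j\le\theta B^j$ for $j\ge m$. If $n\theta^2\ge D$ and
$$60B^2\,\frac Dk\Big(\frac{n\theta^2}{D}\Big)^{1/m}\le1,$$
then $\mathrm{Adv}_D\le1/10$.

*Proof.* For a multi-index $\alpha\in\mathbb N^d$, the Hermite generating function gives
$$\mathbb E[H_\alpha(x)\mid y,v]=\sqrt{|\alpha|!/\alpha!}\ v^\alpha a_{|\alpha|}(y).$$
Expand $f$ in Hermite polynomials of the covariates. The responses have the same law under $\mathbb P$ and $\mathbb Q$, and are independent of $v$. So the term of degree zero cancels. Cauchy–Schwarz and the multinomial theorem give
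$$\mathrm{Adv}_D^2\le\sum_{t=1}^D\mathbb E\langle v,v'\rangle^t\sum_{j_1+\dots+j_n=t}\ \prod_{i=1}^nA_{j_i}^2,$$
where $v'$ is an independent copy of $v$.

The $j$-th factorial moment of the overlap $k\langle v,v'\rangle$ is at most $(k^2/d)^j\le1$. Its $t$-th moment is therefore at most the number of partitions of $[t]$. Hence $\mathbb E\langle v,v'\rangle^t\le(t/k)^t$.

A nonzero term of the inner sum has $p\le t/m$ nonzero indices. The function $p\mapsto(en\theta^2/p)^p$ increases on $(0,n\theta^2]$. So the inner sum is at most
$$B^{2t}\sum_{1\le p\le t/m}\binom np\binom{t-1}{p-1}\theta^{2p}\le(2B^2)^t\Big(\frac{emn\theta^2}{t}\Big)^{t/m}.$$
Since $(em)^{1/m}\le e$ and $t\le D$, the $t$-th summand is at most $(2e/60)^t$. It vanishes for $t=1$. The sum is less than $1/100$. ∎

We also use two standard facts. For a random variable $W$ independent of $G$, $\kappa\in[0,1]$ and $j\ge1$,
$$\mathbb EH_j(\sqrt\kappa\,W+\sqrt{1-\kappa}\,G)=\kappa^{j/2}\,\mathbb EH_j(W),\qquad|H_j(a)|\le2^{j-1}\Big(\frac{|a|^j}{\sqrt{j!}}+1\Big).\tag{18}$$
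The first is Mehler's formula. The second follows from $\sqrt{j!}\,H_j(a)=\mathbb E(a+\mathrm iG)^j$ and $\mathbb E|G|^j\le\sqrt{j!}$.

### F.2 Proof of Theorem 5.1

The uncorrupted instance is always $X=\delta y+\sqrt{1-\kappa}\,G$, with $\delta^2\le\kappa\le1/2$. It is a Gaussian linear model with
$$\Sigma=I_d-(\kappa-\delta^2)vv^\top,\qquad\beta^*=\frac{\delta v}{1-\kappa+\delta^2},\qquad\sigma\le1.$$
It remains to corrupt the conditional law of $X$ given $y$.

**Case (a).** Put $\vartheta=\epsilon/16$ and $\kappa=\delta^2/\vartheta$. For small $c$, we have $\kappa\le1/2$. Let $X=\sqrt\kappa\,W+\sqrt{1-\kappa}\,G$. The uncorrupted instance corresponds to $W=w_0:=\sqrt\vartheta\,y$.

Let $p=4\vartheta(1+y^2)$. If $p>1$, take $W$ standard normal, so that $a_j(y)=0$ for all $j\ge1$. Otherwise take $W=w_0$ with probability $1-p$, and $W=V/\sqrt p$ with probability $p$. Here $V$ is a variable in $[-2,2]$ whose first three moments are
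$$m_1=-\frac{(1-p)w_0}{\sqrt p},\qquad m_2=1-(1-p)w_0^2,\qquad m_3=-(1-p)\sqrt p\,w_0^3.$$

To see that $V$ exists, note that $w_0^2\le p/4$. Hence $|m_1|\le\frac12$, $m_2\in[\frac{15}{16},1]$ and $|m_3|\le\frac18$. Put
$$b_1=\frac{m_3-m_1m_2}{m_2-m_1^2},\qquad b_0=m_2-b_1m_1.$$
Then $|b_1|\le1$ and $|b_0|\le\frac32$. The quadratic $a^2-b_1a-b_0$ is negative at $m_1$ and positive at $\pm2$. Let $V$ be supported on its two roots, with mean $m_1$. The relation $V^2=b_1V+b_0$ gives $\mathbb EV^2=m_2$ and $\mathbb EV^3=m_3$.

Given $y$, the first three moments of $W$ are $0,1,0$. So $A_1=A_2=A_3=0$. When $p\le1$, we also have $|W|\le\vartheta^{-1/2}$, and therefore $\mathbb E[|W|^j\mid y]\le\vartheta^{1-j/2}$ for $j\ge2$. By (18),
$$A_j\le\kappa^{j/2}\,2^j\vartheta^{1-j/2}\le\epsilon(32\delta/\epsilon)^j.$$
The total variation distance from the uncorrupted instance is at most $\mathbb Ep=\epsilon/2$. For small $c$, Lemma F.1 applies with $m=4$, $\theta=\epsilon$ and $B=32\delta/\epsilon$.

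**Case (b).** Put $\kappa=\delta^2$ and $\vartheta=\epsilon/2$. Let $X=\delta W+\sqrt{1-\delta^2}\,G$. Take $W=y$ with probability $1-\vartheta$, and $W=-(1-\vartheta)y/\vartheta$ otherwise. The total variation distance is at most $\epsilon/2$, and $A_1=0$.

We have $\mathbb E[|W|^j\mid y]\le2\vartheta^{1-j}|y|^j$ and $\mathbb Ey^{2j}\le2^jj!$. So (18) gives
$$A_j\le\delta^j2^{j-1}\big(2^{1+j/2}\vartheta^{1-j}+1\big)\le\epsilon(6\delta/\epsilon)^j.$$
For small $c$, Lemma F.1 applies with $m=2$, $\theta=\epsilon$ and $B=6\delta/\epsilon$.

**Case (c).** Put $\kappa=\delta^2$ and $R=\frac12\sqrt\ell\ge1$, and take $c_m\le1$. We apply the polynomial correction of [DKS17] conditionally on $y$. Let $\varphi$ be the standard normal density, and let $\varphi_y$ be the density of $\mathcal N(\delta y,1-\delta^2)$.

If $|\delta y|>\sqrt\epsilon$, take $X$ standard normal. Otherwise, let $\Delta_j$ be the $j$-th moment of $\varphi$ minus that of $\varphi_y$. Then $|\Delta_j|\le C_m(|\delta y|+\delta^2)$ for $j\le m$.

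Choose polynomials $\psi_0,\dots,\psi_m$ with $\int_{-1}^1a^i\psi_j(a)\,da=\mathbf 1\{i=j\}$ for $0\le i,j\le m$. Define
$$f_y(a)=\mathbf 1\{|a|\le R\}\sum_{j=1}^m\Delta_jR^{-j-1}\psi_j(a/R).$$
Then $\varphi_y+f_y$ has the same moments of orders $0,\dots,m$ as $\varphi$, and
$$\|f_y\|_\infty\le C_m(|\delta y|+\delta^2)/R^2\le C_m'\sqrt\epsilon.$$

For small $\epsilon$, on $[-R,R]$ we have $\varphi_y\ge\varphi(R)/2=\epsilon^{1/8}/\sqrt{8\pi}$. So $\varphi_y+f_y$ is a probability density when $\epsilon\le\epsilon_m$. We take it as the law of $X$ given $y$.

As $\epsilon\to0$, both $\int(\varphi_y-\varphi)^2/\varphi$ and $\int f_y^2/\varphi\le C_m''R\,\epsilon^{7/8}$ tend to zero, uniformly over these $y$. Bessel's inequality therefore gives $|a_j(y)|\le1$ for all $j$, when $\epsilon\le\epsilon_m$.

The total variation distance from the uncorrupted instance is at most
$$\frac{C_m\,\mathbb E(|\delta y|+\delta^2)}{R}+\Pr(|\delta y|>\sqrt\epsilon)\le4C_mc_m\epsilon+3\epsilon^2\ell^2.$$
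This is at most $\epsilon/2$ for small $c_m$ and $\epsilon_m$. Lemma F.1 with $\theta=B=1$ completes the proof. ∎
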